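\documentclass[12pt]{llncs}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{geometry}

\numberwithin{theorem}{section}
\numberwithin{corollary}{section}
\numberwithin{remark}{section}
\numberwithin{example}{section}
\numberwithin{equation}{section}

\newcommand{\Kx}{\mathbf K_x}
\newcommand{\Mx}{\mathbf M_x}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cH}{\mathcal H}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\MatTwo}[4]{\begin{bmatrix}#1&#2\\#3&#4\end{bmatrix}}

\begin{document}
\mainmatter
\pagestyle{plain}

\title{A Short Proof of a Robust Preconditioning Estimate for Space-Time Isogeometric Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of the condition number estimate of Hofer, Langer and Neum\"uller for the saddle point problems in their space-time multigrid smoother. For symmetric positive definite mass and stiffness matrices and a complex shift with positive real part, their block diagonal preconditioner yields a condition number of at most $\sqrt2$ in the norm that it induces. We write the preconditioned eigenvalue problem as one complex equation and multiply it by the eigenvector and by its conjugate. Both eigenvalue bounds then follow from a single chain of inequalities. The proof needs no simultaneous diagonalization of the spatial matrices, no Schur complement and no operator interpolation.
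\end{abstract}

\section{Introduction}
\label{sec:intro}

Parabolic initial-boundary value problems, with the heat equation $\partial_tu-\Delta u=f$ as the standard example, can be discretized in space and time at once. This opens the way to solvers that are parallel in time, such as the multigrid method of Gander and Neum\"uller \cite{GN}. In \cite{HLN}, Hofer, Langer and Neum\"uller apply this method to a space-time scheme in Isogeometric Analysis (IgA); see also the subsequent article \cite{HLNS}. Their smoother splits the problem on a time slab into spatial problems, some of which are symmetric and indefinite.

The main result of \cite{HLN}, Theorem~3.3 there, provides a block diagonal preconditioner for these indefinite problems. If the spatial matrices are symmetric positive definite and the complex shift has positive real part, then the condition number, taken in the norm of the preconditioner, is at most $\sqrt2$. In particular, the bound does not depend on the mesh size, the spline degree or the shift.

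Several ways to such an estimate are known. The proof in \cite{HLN} follows Remark~9 of Zulehner \cite{Z}. It constructs a common eigenbasis of the mass and stiffness matrices, expands the eigenvector in this basis and evaluates a family of $2\times2$ determinants. A second argument in \cite{HLN} interpolates between two Schur complement preconditioners and gives a larger constant. Preconditioners of the same form are studied by Bai, Chen and Wang \cite{BCW} under the name of additive block diagonal preconditioners. Tabeart, G\"urol, Pearson and Weaver \cite[Theorem~5]{TGPW} obtain the eigenvalue bounds by a reduction to the Schur complement estimate of Pearson and Wathen \cite{PW}. For time-periodic problems, one commonly verifies an inf-sup condition by means of a specially chosen test function and adds a continuity estimate; see, e.g., Kolmbauer and Langer \cite{KL} and Langer, Repin and Wolfmayr \cite{LRW}. This last approach is the closest to ours.

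The aim of this note is to show that the eigenvalue equation yields both bounds directly. In complex notation it reads $(\cK+\imath\cM)\bar z=\lambda(\cK+\cM)z$, and it suffices to multiply it by $z^T$ and by $z^*$. Antilinear eigenvalue problems of this kind are classical. They underlie the Takagi factorization of complex symmetric matrices; see the survey \cite{GPP}. Neither this reformulation nor the estimate is new. Our contribution is the short passage from the one to the other.

The note has the following structure. Section~\ref{sec:prelim} introduces the spatial problems and the condition number. Section~\ref{sec:prec} contains the proof and compares it with the earlier ones. Section~\ref{sec:examples} gives examples concerning the constant and the assumptions, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}
\label{sec:prelim}

In this section, we explain where the saddle point matrices come from and fix the notation, which is essentially that of \cite{HLN}.

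\subsection{The spatial problems}
\label{sec:spatial}

On one time slab, the smoother has to invert
\[
\mathbf A=\mathbf K_t\otimes\Mx+\mathbf M_t\otimes\Kx .
\]
The spatial stiffness and mass matrices $\Kx,\Mx\in\mathbb R^{N_x\times N_x}$ are symmetric positive definite, and the temporal matrices $\mathbf K_t,\mathbf M_t$ are small and non-symmetric. A decomposition $\mathbf M_t^{-1}\mathbf K_t=\mathbf X\mathbf Z\mathbf X^{-1}$ gives
\[
\mathbf A=(\mathbf M_t\mathbf X\otimes\mathbf I)\,(\mathbf Z\otimes\Mx+\mathbf I\otimes\Kx)\,(\mathbf X^{-1}\otimes\mathbf I).
\]
If $\mathbf Z$ is block triangular, only the diagonal blocks of the middle factor have to be inverted. Diagonalization and the Complex Schur decomposition lead to blocks $\Kx+(\alpha+\imath\beta)\Mx$, where $\alpha+\imath\beta$ is an eigenvalue of $\mathbf Z$. The Real Schur decomposition represents each pair of non-real eigenvalues $\alpha\pm\imath\sqrt{|\beta_1\beta_2|}$ by a real block
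\begin{equation}
\label{eq:block}
\MatTwo{\Kx+\alpha\Mx}{\beta_1\Mx}{\beta_2\Mx}{\Kx+\alpha\Mx},
\qquad \beta_1\beta_2<0 .
\end{equation}
As in the theorems of \cite{HLN}, we assume that $\alpha>0$.

\subsection{Condition number and complex notation}

Let $\overline A$ be a real symmetric matrix, and let $P$ be real, symmetric and positive definite. Then $P^{-1}\overline A$ is self-adjoint in the inner product $u^TPv$. Hence, its eigenvalues $\lambda$ are real and have real eigenvectors, and its condition number in the induced norm is
\begin{equation}
\label{eq:cond}
\cond_P(P^{-1}\overline A)=\frac{\max|\lambda|}{\min|\lambda|}.
\end{equation}
This is the quantity that is estimated in \cite{HLN} and that enters the convergence bound for MinRes.

For a complex vector $z$, we write $\bar z$ for its conjugate and $z^*=\bar z^T$. If $S$ is real, symmetric and positive semidefinite, then
\begin{equation}
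\label{eq:CS}
|z^TSz|=|z^*S\bar z|\;\le\;z^*Sz=z^TS\bar z .
\end{equation}
The two equalities follow by complex conjugation, and the inequality is the Cauchy--Schwarz inequality for the vectors $z$ and $\bar z$.

\section{Robust preconditioners for the spatial problems}
\label{sec:prec}

We treat the Real Schur decomposition first, since the other two decompositions lead to a special case of it.

\subsection{Real Schur decomposition}

In \eqref{eq:block}, we change the sign of the second unknown and multiply the two block rows by $|\beta_2|$ and $|\beta_1|$, respectively. The result is the matrix $\overline A$ of the following theorem, which is Theorem~3.3 of \cite{HLN}. The condition $\beta_1\beta_2<0$ is imposed there in the text preceding the theorem.

\begin{theorem}
\label{thm:main}
Let $\Kx$ and $\Mx$ be real, symmetric and positive definite, let $\alpha>0$, and let $\beta_1,\beta_2\in\mathbb R$ satisfy $\beta_1\beta_2<0$. With $b:=\sqrt{|\beta_1\beta_2|}$, we set
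\[
\cK:=\Kx+\alpha\Mx,\qquad \cM:=b\,\Mx,\qquad \cH:=\cK+\cM,
\]
and
\[
\overline A:=\MatTwo{|\beta_2|\,\cK}{-\beta_1|\beta_2|\,\Mx}{|\beta_1|\beta_2\,\Mx}{-|\beta_1|\,\cK},
\qquad
P:=\MatTwo{|\beta_2|\,\cH}{0}{0}{|\beta_1|\,\cH}.
\]
Then every eigenvalue $\lambda$ of $P^{-1}\overline A$ satisfies $1/\sqrt2\le|\lambda|\le1$, and therefore
\[
\cond_P(P^{-1}\overline A)\le\sqrt2 .
\]
\end{theorem}

\begin{proof}
Since $\beta_1\beta_2<0$, the matrix $\overline A$ is symmetric. So $\lambda$ is real and has a real eigenvector $(x,y)\ne0$, that is,
\[
\cK x-\beta_1\Mx y=\lambda\cH x,\qquad \beta_2\Mx x-\cK y=\lambda\cH y .
\]
We add $\imath b/\beta_2$ times the second equation to the first and use $b^2=-\beta_1\beta_2$. For $z:=x+\imath(b/\beta_2)y\ne0$, this gives
\begin{equation}
\label{eq:anti}
(\cK+\imath\cM)\,\bar z=\lambda\,\cH z .
\end{equation}
Let $k:=z^*\cK z$ and $m:=z^*\cM z$, so that $k+m=z^*\cH z>0$. Multiplying \eqref{eq:anti} from the left by $z^T$ gives the first equality below, and multiplying it by $z^*$ gives the second:
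\begin{equation}
\label{eq:chain}
|k+\imath m|=|\lambda|\,|z^T\cH z|
\;\le\;|\lambda|\,(k+m)
=|z^*\cK\bar z+\imath\,z^*\cM\bar z|
\;\le\;k+m .
\end{equation}
Both inequalities follow from \eqref{eq:CS}. Since $|k+\imath m|\ge(k+m)/\sqrt2$, division by $k+m$ shows that $1/\sqrt2\le|\lambda|\le1$. \qed
\end{proof}

\begin{remark}
The proof only requires that $\cK$ and $\cM$ are real, symmetric and positive semidefinite with a positive definite sum. In particular, it also covers $\alpha=0$ and a singular positive semidefinite $\Kx$.
\end{remark}

\subsection{Diagonalization and Complex Schur decomposition}

Here the blocks are $\Kx+(\alpha+\imath\beta)\Mx$. Taking the real part and the negative imaginary part of the solution as unknowns, we obtain the real symmetric matrix of the next statement. Theorem~3.2 of \cite{HLN} proves this statement with the constant $\sqrt2\,(\sqrt5+1)/(\sqrt5-1)$, and the remark following it improves the constant to $\sqrt2$.

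\begin{corollary}
\label{cor:diag}
Let $\Kx$ and $\Mx$ be real, symmetric and positive definite, and let $\alpha>0$ and $\beta\in\mathbb R$. With $\cK:=\Kx+\alpha\Mx$, we set
\[
\overline A:=\MatTwo{\cK}{\beta\Mx}{\beta\Mx}{-\cK},
\qquad
P:=\MatTwo{\cK+|\beta|\Mx}{0}{0}{\cK+|\beta|\Mx}.
\]
Then $\cond_P(P^{-1}\overline A)\le\sqrt2$.
\end{corollary}

\begin{proof}
If $\beta=0$, then $P^{-1}\overline A=\operatorname{diag}(I,-I)$. Otherwise, we apply Theorem~\ref{thm:main} with $\beta_1=-\beta$ and $\beta_2=\beta$ and cancel the common factor $|\beta|$. \qed
\end{proof}

\subsection{Comparison with earlier proofs}

All proofs of the sharp bound use some form of the scalar inequality $(k+m)^2\le2(k^2+m^2)$. They differ in the work that is needed to pass from the matrices to two numbers $k$ and $m$.

In \cite{Z,HLN}, this passage requires a second eigenvalue problem for the spatial matrices, its eigenbasis, and the reduction to $2\times2$ determinants. In \cite{TGPW}, it goes through a Schur complement and a separate theorem on its approximation. In the proof above, $k$ and $m$ are just the two quadratic forms evaluated at the given eigenvector. The only spectral theory used is the standard fact behind \eqref{eq:cond}.

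The inf-sup approach avoids the eigenbasis as well. For $\beta_1=-1$ and $\beta_2=1$, it tests $\overline A(x,y)$ with $(x+y,x-y)$, evaluates the bilinear form, computes the norm of the test vector, and then proves a continuity estimate for arbitrary pairs of vectors. The left half of \eqref{eq:chain} is the counterpart of this test. However, no test vector has to be constructed and normalized, because taking the modulus does both at once. Moreover, the upper bound comes from the same equation and the same inequality \eqref{eq:CS} as the lower bound.

\begin{remark}
The argument is unchanged in situations where a common eigenbasis need not exist. Let $S_1,\dots,S_r$ be real, symmetric and positive semidefinite with a positive definite sum $\cH$, and let $C=\sum_je^{\imath\varphi_j}S_j$ with $|\varphi_j-\varphi_0|\le\varphi<\pi/2$ for some $\varphi_0\in\mathbb R$. For $z=x+\imath y$, the eigenvalue problem
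\[
\MatTwo{\operatorname{Re}C}{\operatorname{Im}C}{\operatorname{Im}C}{-\operatorname{Re}C}
\begin{bmatrix}x\\y\end{bmatrix}
=\lambda\MatTwo{\cH}{0}{0}{\cH}\begin{bmatrix}x\\y\end{bmatrix}
\]
reads $C\bar z=\lambda\cH z$. With $k_j:=z^*S_jz$, the chain \eqref{eq:chain} becomes
\[
\Big|\sum_je^{\imath\varphi_j}k_j\Big|\le|\lambda|\sum_jk_j\le\sum_jk_j .
\]
The left-hand side is at least $\sum_jk_j\cos(\varphi_j-\varphi_0)$, and hence $\cos\varphi\le|\lambda|\le1$.
\end{remark}

\section{Examples}
\label{sec:examples}

We close with three small examples. They show that the constant in Theorem~\ref{thm:main} is optimal, and that neither the sign condition nor the choice of the norm can be dispensed with.

\begin{example}
For $N_x=1$, the first inequality in \eqref{eq:chain} is an equality, so that $|\lambda|=|\cK+\imath\cM|/(\cK+\cM)$. Now let $\Mx=I$, $\Kx=\operatorname{diag}(1,s)$ with $s>0$, $\alpha=1$, $\beta_1=-1$ and $\beta_2=4$. The problem splits into two problems with $N_x=1$, which give
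\[
|\lambda|=\frac1{\sqrt2}\qquad\text{and}\qquad|\lambda|=\frac{\sqrt{(s+1)^2+4}}{s+3}.
\]
Thus, the condition number tends to $\sqrt2$ as $s\to\infty$.
\end{example}

\begin{example}
Let $N_x=1$, $\Kx=\Mx=\alpha=1$ and $\beta_1=\beta_2=2$. Both rows of $\overline A$ equal $(4,-4)$, so $\overline A$ is singular. Hence, the theorem fails without the condition $\beta_1\beta_2<0$.
\end{example}

\begin{example}
Let $N_x=1$, $\Kx=\Mx=\alpha=1$, $\beta_1=-s$ and $\beta_2=1/s$ with $s>0$. Then
\[
P^{-1}\overline A=\frac13\MatTwo{2}{s}{1/s}{-2}
\]
has determinant $-5/9$ and Euclidean operator norm at least $s/3$. Its Euclidean condition number is therefore at least $s^2/5$. So the condition number in the theorem has to be understood in the sense of \eqref{eq:cond}.
\end{example}

\section{Conclusions}
\label{sec:concl}

We have reproved the bound $\sqrt2$ of \cite{HLN} for all three decompositions of the temporal matrices, under the assumptions made there. Once the eigenvalue problem is written in the form \eqref{eq:anti}, the proof consists of the chain \eqref{eq:chain}. The constant has a simple geometric meaning. The modulus of each eigenvalue is at most $1$ and at least the modulus of $(k+\imath m)/(k+m)$. This point lies on the segment from $1$ to $\imath$, whose distance from the origin is $1/\sqrt2$.

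\end{document}
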